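# A Randomized Approximation Scheme for Integer Programs with Two Variables per Inequality and an Excluded Odd Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimizing a nonnegative linear function of integer variables, bounded between $0$ and $U$, subject to inequalities with two variables each. A 2-approximation can be found in time polynomial in $U$ and the input length. This paper identifies the structure responsible for the factor 2. Represent each nonmonotone inequality by an edge and each monotone inequality by a path of length two. If the resulting graph has no odd $K_t$ minor, then for fixed $t$ and $\varepsilon>0$ a randomized algorithm finds a feasible solution of expected cost at most $1+\varepsilon$ times the optimum, in time polynomial in $U$ and the input length. The coefficients are arbitrary. Conversely, on any class of graphs in which arbitrarily large odd clique minors can be constructed efficiently, the problem is as hard to approximate as vertex cover. The algorithm rests on a decomposition: the conflicts between bounds on the variables either have a small separator, or can be split into smaller parts that interact only through a monotone subsystem.

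## 1. Introduction

We study the problem

$$\begin{aligned} &\text{Minimize} && \sum_{j=1}^n w_jx_j\\ &\text{subject to} && a_ix_{j_i}+b_ix_{k_i}\ge c_i \quad (i=1,\dots,m)\\ &&& 0\le x_j\le U_j,\quad x_j \text{ integer}\quad (j=1,\dots,n),\end{aligned}\tag{IP}$$

with integer data and $w_j\ge0$. Let $U=\max_j U_j$, and let $\sigma$ be the length of the input plus $U$. An inequality in two variables is *monotone* if its coefficients have opposite signs, and *nonmonotone* if they have the same sign.

Hochbaum and Naor [15] showed that a system of monotone inequalities can be optimized exactly by a minimum cut computation. Hochbaum, Megiddo, Naor and Tamir [14] used this to obtain a 2-approximation for (IP) in time polynomial in $\sigma$; a faster algorithm appears in [3]. The problem contains vertex cover, for which every factor below 2 is hard under the Unique Games Conjecture [16], and NP-hard according to a recent preprint [23]. It was suggested in [14] that fixing variables might give better ratios on special classes of instances, as it does for vertex cover [12]. We answer this question for classes defined by the pattern of nonzero coefficients and their signs.

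The *constraint graph* $\Gamma$ has a vertex for each variable. Two variables that share a nonmonotone inequality are joined by an edge. For each monotone inequality, its two variables are joined by a path of length two through a new vertex. Thus a monotone system has a bipartite constraint graph, and the constraint graph of a vertex cover problem is the given graph.

A *$K_t$-expansion* consists of $t$ disjoint trees and one connecting edge for each pair of trees. It is *odd* if its vertices can be colored with two colors so that the tree edges are bichromatic and the connecting edges are monochromatic. A graph that contains one is said to have an *odd $K_t$ minor*.

Our main result is Theorem 5.3. If $\Gamma$ has no odd $K_t$ minor, then a feasible solution of expected cost at most $1+\varepsilon$ times the optimum can be found in time $\sigma^{(t/\varepsilon)^{O(1)}}$. The hypothesis holds for monotone systems ($t=3$), planar systems ($t=5$), systems that exclude any fixed minor, and systems with at most $k$ disjoint odd cycles ($t=3k+3$).

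Theorem 6.1 gives a converse. On any class in which odd $K_t$ minors can be constructed in time polynomial in $t$, the problem is as hard to approximate as vertex cover. Subject to this constructibility condition and to the hardness of vertex cover, the approximation threshold of a class of constraint graphs is therefore either 1 or 2. In particular, the intermediate ratios of [12] for bounded degree or bounded chromatic number do not extend to (IP).

The dependence on $U$ cannot be replaced by a dependence on $\log U$ unless $\mathrm{NP}=\mathrm{RP}$, since feasibility of monotone systems is NP-complete [19].

The closest earlier results concern vertex cover itself. Baker [2] gave an approximation scheme for planar graphs. Tazari [24], building on a decomposition of Demaine, Hajiaghayi and Kawarabayashi [9], gave one for graphs with an excluded odd minor. These schemes use the fact that any vertex can be removed from the problem by paying its own weight. In (IP) no value is safe in this sense: fixing a variable of weight zero may force large values on distant variables. We know of no earlier scheme even for planar minimum weight 2-SAT. Exact algorithms are known under stronger restrictions that include restrictions on the coefficients [6, 10].

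We use the known reduction of (IP) to vertex cover in a *conflict graph* (see [13]). Separators of size proportional to the square root of the number of edges have been studied for graphs with an excluded induced minor in [18, 20]; a gap in [20] is repaired in [8]. Combining separators with branching on vertices of high degree is a familiar idea [5], and quasi-polynomial approximation schemes for those graphs are given in [4, 21]. These results do not apply here, since the conflict graphs of monotone systems already include all bipartite graphs.

We show that when a small separator cannot be found, a monotone subsystem takes its place. The algorithm of [15] then serves as the step that combines recursive solutions. Besides the results of [14, 15, 22], the proof of the main theorem uses only one structural theorem, due to Geelen, Gerards, Reed, Seymour and Vetta [11].

Section 2 describes the conflict graph. Section 3 proves a separator lemma, and Section 4 derives the decomposition from it. Section 5 presents the algorithm. Sections 6 and 7 treat the converse and two cases with unbounded variables.

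## 2. The conflict graph and its properties

It is convenient to eliminate the monotone inequalities. Consider $ax_j-bx_k\ge c$ with $a,b>0$. Introduce a variable $y\in[0,U_k]$ of weight zero, and replace the inequality by
$$x_k+y=U_k,\qquad ax_j+by\ge c+bU_k .$$
The graph $\Gamma$ does not change, and $y$ is the middle vertex of the path. From now on all vertices of $\Gamma$ are variables, and all inequalities in two variables are nonmonotone.

A *literal* of $x_j$ is a statement "$x_j\ge p$" or "$x_j<p$", with $1\le p\le U_j$. By Feder's encoding [14, Section 4], each inequality is equivalent to $O(U)$ clauses, each consisting of at most two literals of its variables. Add clauses saying that $x_j\ge p+1$ implies $x_j\ge p$. The result is a 2-SAT formula whose solutions are those of (IP). We test it for satisfiability and assume that (IP) is feasible.

A clause $\ell\vee\ell'$, possibly with $\ell=\ell'$, gives the arcs $\bar\ell\to\ell'$ and $\bar\ell'\to\ell$. Write $\ell\Rightarrow\ell'$ if there is a directed path, possibly empty, from $\ell$ to $\ell'$. Then $\ell\Rightarrow\ell'$ if and only if $\bar\ell'\Rightarrow\bar\ell$. The following fact is standard.

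**Lemma 2.1.** *A set $S$ of literals is true in some feasible solution if and only if there are no $u,v\in S$, equal or not, with $u\Rightarrow\bar v$. Such a solution can be found in time polynomial in $\sigma$.*

*Proof:* Necessity is clear. If the condition holds, the literals reachable from $S$ include no complementary pair. Make them true, and set the remaining Boolean variables as in any feasible solution. Whenever a literal of a clause is the complement of a reachable literal, the other literal of the clause is reachable. Hence all clauses are satisfied. ∎

Call a literal *feasible* if it is true in some feasible solution. Let $V$ be any list of feasible literals, with repetitions allowed. Its *conflict graph* $G$ has vertex set $V$, and $u,v$ are adjacent if $u\Rightarrow\bar v$. By Lemma 2.1, the independent sets are the sets that can be made true together. We write $\alpha(G)$ for their maximum size.

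**Lemma 2.2.** *Suppose that in every conflict graph of the system we can find an independent set of expected size at least $\alpha(G)-\varepsilon|V|$. Then one such computation, with $|V|\le nU/\varepsilon$, and additional work polynomial in $\sigma/\varepsilon$, give a feasible solution of expected cost at most $1+4\varepsilon$ times the optimum.*

*Proof:* For each original variable, give every literal "$x_j<p$" the weight $w_j$. The cost of a solution is the total weight of these literals that are false. The infeasible ones contribute a nonnegative constant. What remains is a weighted vertex cover problem in the conflict graph of the feasible ones.

Fix variables by the theorem of Nemhauser and Trotter [22]. This leaves a vertex cover problem on an induced subgraph, with $n_0\le nU$ vertices and total weight $W$, whose optimum is at least $W/2$. We may assume $W>0$.

Put $\lambda=\varepsilon W/n_0$, and replace each vertex of weight $w$ by $\lfloor w/\lambda\rfloor$ copies. This gives a conflict graph with $|V|\le W/\lambda$. Rounding reduces the weight of any set by at most $\varepsilon W$. The assumed algorithm loses at most a further $\lambda\varepsilon|V|\le\varepsilon W$ in expectation. The resulting cover therefore exceeds the optimum by at most $2\varepsilon W$ in expectation, and Lemma 2.1 converts it to a solution. ∎

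For each edge $uv$ of $G$, fix a directed path from $u$ to $\bar v$. The set of variables occurring on it is the *route* of $uv$. The route is connected in $\Gamma$ and contains the variables of $u$ and $v$.

For a vertex $v$ and a variable $y$, let $J_v(y)$ be the interval of values of $y$ that satisfy all literals of $y$ reachable from $v$. It is nonempty because $v$ is feasible. If $J_u(y)$ and $J_v(y)$ are disjoint, then $u$ and $v$ are adjacent. Conversely, if the route of $uv$ contains $y$, these intervals are disjoint, since $u\Rightarrow\ell$ and $v\Rightarrow\bar\ell$ for some literal $\ell$ of $y$.

Two vertex sets *touch* if they intersect or are joined by an edge.

**Lemma 2.3.**

(i) *If the routes of two edges intersect, then the edges touch.*

(ii) *For every $Q\subseteq V$ and every variable $y$, there is a set $Y\subseteq Q$ with $|Y|\le2$ and the following property. If an edge of $G[Q]$ has $y$ on its route, then each of its ends has a neighbor in $Y$.*

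*Proof:* (i) Let $y$ be on the routes of $uv$ and $u'v'$. Name the ends so that $J_u(y)$ lies below $J_v(y)$ and $J_{u'}(y)$ lies below $J_{v'}(y)$. By symmetry, assume $\min J_v(y)\ge\min J_{v'}(y)$. Then $J_{u'}(y)$ lies below $J_v(y)$, so $u'$ and $v$ are adjacent.

(ii) Take a vertex of $Q$ maximizing $\min J_v(y)$ and one minimizing $\max J_v(y)$. ∎

## 3. Finding a small separator

In this section $G=(V,E)$ is an arbitrary graph. We write $N[A]$ for the set consisting of $A$ and its neighbors, and $N(A)=N[A]\setminus A$. A connected set is *large* if it has more than $|V|/2$ vertices.

A *$T$-frame* consists of disjoint nonempty sets $B_1,\dots,B_T$ and, for each pair $\{i,j\}$, a connected set $F_{ij}\supseteq B_i\cup B_j$. We require that $F_{ij}$ and $F_{i'j'}$ do not touch when $\{i,j\}\cap\{i',j'\}=\emptyset$. The next lemma allows frames, provided that a few neighborhoods cut part of each frame off from the bulk of the graph.

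**Lemma 3.1.** *For integers $T\ge2$ and $k\ge1$ there is an integer $C=(Tk)^{O(1)}$, with $C\ge\max\{k,3\}$, for which the following holds. Let $E\ne\emptyset$, and let $s\ge\sqrt{|E|}$ be an integer greater than every degree. Assume:*

(∗) *For every $A\subseteq V$ and every $T$-frame in $G-A$, there are an index $i$ and a set $Y\subseteq V\setminus A$ with $|Y|\le k$, such that $N[B_i]$ meets no large component of $G-(A\cup N[Y])$.*

*Then in time $|V|^{(Tk)^{O(1)}}$ one can find a set $Z$ with $|Z|\le Cs$, such that every component of $G-Z$ has at most $(1-1/C)|V|$ vertices.*

The proof uses the alternative between a short path and a small cut, as in Alon, Seymour and Thomas [1], and applies it at a sequence of scales. Put
$$q=4T^2+4k+2,\qquad \kappa=130Tq,\qquad C=80\kappa,\qquad \delta=Cs,\qquad \mu(A)=\delta|A|/|V| .$$
Call $Z$ *good* if $|Z|\le\delta$ and every component of $G-Z$ has $\mu$-value at most $\delta-s$. The algorithm stops as soon as it finds a good set. Define
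$$g(A)=\min\{\,|N(W)|+\mu(V\setminus W)\ :\ W\subseteq V\setminus A\,\}.$$

The expression minimized is $|N[W]|$ plus a modular function of $W$. Hence $g$ is submodular, and a minimizer can be found by a minimum cut. Also, $g$ is nondecreasing, $g(\emptyset)=0$, $g(V)=\delta$, and all its values are multiples of $1/|V|$.

Write $g(S\mid D)=g(S\cup D)-g(D)$. This does not increase when $D$ grows. Finally, put
$$\Phi(A)=8\kappa\,\mu(A)-g(A).$$
A set $A$ is *light* if $\mu(A)<s$. A path is *$r$-short* if the degrees of its vertices, except the last, sum to at most $4|E|/r$. A single vertex is always $r$-short.

**Lemma 3.2.** *Let $g(D)\le\delta/2$ and $0<r\le\delta$. Call a light set $D'\supseteq D$ an improvement if $\Phi(D')\ge\Phi(D)+3\kappa r$. For each statement below, in polynomial time we either find a good set or obtain the stated conclusion.*

(i) *The set $D$ is light.*

(ii) *If $g(S\mid D)\ge r$ and $S$ meets no large component of $G-D$, we find an improvement.*

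(iii) *If $g(S_1\mid D)\ge r$ and $g(S_2\mid D)\ge r$, we find an improvement or an $r$-short path from $S_1$ to $S_2$ in $G-D$.*

*Proof:* Let $W$ attain $g(D)$. Then $|N(W)|\le\delta/2$ and $\mu(W)\ge\delta/2$. Every component of $G-N(W)$ lies in $W$ or in its complement. If $\mu(D)\ge s$, it follows that $N(W)$ is good. This proves (i).

Let $Z_0$ be any set with $|Z_0|\le r/2$. Unless $N(W)\cup Z_0$ is good, its removal leaves a component $W'$ with $\mu(W')>\delta-s$. This component is large, so it meets $W$ and is contained in $W$. The set $D'=V\setminus W'$ is light and contains $D$.

Suppose $W'$ misses some set $S$ with $g(S\mid D)\ge r$. With $\xi=\mu(W\setminus W')$ we have
$$g(D)+r\le g(D')\le g(D)+r/2+\xi .$$
Hence $\xi\ge r/2$, and
$$\Phi(D')-\Phi(D)\ge8\kappa\xi-2\xi\ge3\kappa r.$$
So $D'$ is an improvement. Taking $Z_0=\emptyset$ proves (ii).

For (iii), apply Menger's theorem in $G-D$. If there are more than $r/2$ disjoint paths from $S_1$ to $S_2$, one of them has degree sum at most $4|E|/r$. Otherwise some $Z_0$ with $|Z_0|\le r/2$ meets all such paths. Then $W'$ misses $S_1$ or $S_2$, and we obtain an improvement. ∎

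*Proof of Lemma 3.1:* Choose $R$ of the form $2^j/|V|$ with $8s\le R<16s$. We describe a procedure $\mathrm{Find}(A,r)$, for $r=R,R/2,\dots,1/|V|$. Its input is a light set $A$ with $\Phi(A)\ge-\kappa(R-r)$. Unless it finds a good set, it returns either

(a) an $r$-short path $P$ in $G-A$ with $g(N[P]\mid A)\ge r$, or

(b) a light set $A'\supseteq A$ with $\Phi(A')\ge\Phi(A)+\kappa r$.

First let $r=1/|V|$. We have $g(A)\le8\kappa s+\kappa R<g(V)$. By submodularity, some vertex outside $A$ has positive marginal value, and it gives (a).

We now describe $\mathrm{Find}(A,2r)$, beginning with two conventions.

*Testing paths.* Every $r$-short path splits into at most two $2r$-short paths: take the longest $2r$-short initial segment and the rest. Whenever we obtain an $r$-short path $P$ in $G-A$, we test these pieces and return one if it satisfies (a) for $2r$. We may therefore assume that $g(N[P]\mid A)<4r$ for each such path.

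*Intermediate sets.* Each set $D$ formed below arises from $A$ by adding closed neighborhoods and by replacements that increase $\Phi$. The neighborhoods are those of at most $32Tq+T^2/2$ tested paths, and of at most $k$ vertices whose neighborhoods have marginal value below $2r$. Their marginal values over $A$ sum to at most $\kappa r$. Thus
$$\Phi(D)\ge\Phi(A)-\kappa r\ge-\kappa(R-r).\tag{1}$$
If such a set is light, then $g(D)\le8\kappa s+\kappa R$. After further neighborhoods are added, its value is at most $8\kappa s+2\kappa R\le\delta/2$, so it is still light by Lemma 3.2(i). By induction, every set formed satisfies the hypothesis of Lemma 3.2 and is a valid input to $\mathrm{Find}(\cdot,r)$. If Lemma 3.2 ever gives an improvement, we return it, since by (1) it satisfies (b) for $2r$.

*Stage 1.* Starting with $D=A$, construct $16T$ connected sets in succession, each as follows. Let $D_0$ be the current $D$. Call $\mathrm{Find}(D,r)$ repeatedly until $q$ paths $P_1,\dots,P_q$ have been returned. After each path $P$, add $N[P]$ to $D$. After an answer of type (b), replace $D$ by the returned set. If answers of type (b) occur three times during the stage, then $\Phi(D)\ge\Phi(A)+2\kappa r$, and we return $D$.

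We have $g(N[P_j]\mid D_0)\ge r$ for all $j$. By Lemma 3.2(iii), join $N[P_1]$ to each other $N[P_j]$ by an $r$-short path in $G-D_0$. The union $B$ of these $2q-1$ paths is connected and avoids $D_0$. Add $N[B]$ to $D$.

The $16T$ sets so constructed do not touch one another. Each has $g(N[B]\mid A)<8qr$. By submodularity, each $N[B]$ has marginal value at least $qr$ over the union of $A$ and the closed neighborhoods of its predecessors.

*Stage 2.* While some $N[B]$ has marginal value below $qr/2$ over the union of $A$ and all other remaining neighborhoods, discard $B$. The joint marginal value of the neighborhoods over $A$ starts at $16Tqr$ or more, and falls by at most $8Tqr$. So at least $T$ sets remain. Keep $T$ of them, and call them $B_1,\dots,B_T$.

*Stage 3.* For each pair $\{i,j\}$ in turn we find a path $P_{ij}$. Let $D$ consist of $A$, the sets $N[B_l]$ with $l\ne i,j$, and the closed neighborhoods of the paths already found in this stage. Both $N[B_i]$ and $N[B_j]$ have marginal value at least $qr/2-2T^2r\ge r$ over $D$. Lemma 3.2(iii) gives an $r$-short path $P_{ij}$ between them in $G-D$. The sets $F_{ij}=B_i\cup P_{ij}\cup B_j$ form a $T$-frame in $G-A$.

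*Stage 4.* Find $i$ and $Y$ as in (∗) by enumeration. If some $v\in Y$ has $g(N[v]\mid A)\ge2r$, return it as a one-vertex path. Otherwise $D=A\cup N[Y]$ satisfies $g(N[B_i]\mid D)\ge qr-2kr\ge r$, and Lemma 3.2(ii) gives an improvement. This completes the procedure.

Now call $\mathrm{Find}(\emptyset,R)$. Answer (b) is impossible, because a light set has $\Phi<8\kappa s\le\kappa R$. Answer (a) gives a path with $|N[P]|\le4|E|/R+s\le2s$ and
$$8s\le g(N[P])\le|N[P]|+\mu(N[P]).$$
Then $\mu(N[P])\ge6s$, so $N[P]$ is good. A good set is therefore always found.

Each call makes at most $16Tq+3$ recursive calls, and the depth is $\log_2(R|V|)$. We may assume $s\le|V|$, since otherwise $V$ is good. The time bound follows. ∎

## 4. Separators and monotone subsystems

From now until the end of Section 5, $\Gamma$ has no odd $K_t$ minor, $t\ge3$, and $G$ is a conflict graph. We use the following result.

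**Theorem 4.1** (Geelen, Gerards, Reed, Seymour and Vetta [11]). *There is an integer $h=O(t\sqrt{\log t})$, with $h>8t$, for which the following holds. Suppose a graph $\Gamma$ has a $K_h$-expansion and no odd $K_t$-expansion. Then there is a set $X$ of fewer than $8t$ vertices such that the block of $\Gamma-X$ meeting all trees of the expansion disjoint from $X$ is bipartite.*

Let $Q\subseteq V$. A *center* for $Q$ is a pair $(X,M)$ such that $X$ is a set of fewer than $8t$ variables, $M$ is the vertex set of a bipartite block of $\Gamma-X$, and every component of $\Gamma-X-M$ contains the variables of at most $|Q|/2$ members of $Q$.

Since $M$ is a block, each of these components has at most one neighbor in $M$. By enumerating $X$, we can find a center, or decide that there is none, in time $\sigma^{O(t)}|Q|^{O(1)}$.

**Lemma 4.2.** *If $Q$ has no center, then $G[Q]$ satisfies* (∗) *with $T=h^2$ and $k=16t$.*

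*Proof:* All neighborhoods of literals are taken in $G[Q]$. Consider a $T$-frame in $G[Q]-A$. Let $R_{i,j}$ be the union of the routes of the edges inside $F_{ij}$. This set is connected in $\Gamma$ and contains the variables of $B_i\cup B_j$. By Lemma 2.3(i), disjoint pairs of indices give disjoint sets.

Label the $h^2$ indices by ordered pairs $ab$, with $1\le a,b\le h$. The sets $S_a=\bigcup_{b\ne a}R_{aa,ab}$ are connected and pairwise disjoint. The sets $R_{ab,ba}$, for $a<b$, are also pairwise disjoint. Each of them meets $S_a$ and $S_b$ and no other $S_c$. A shortest path from $S_a$ to $S_b$ inside each $R_{ab,ba}$ therefore yields a $K_h$-expansion whose $a$th tree contains $S_a$.

Let $X$ and the block $M$ be given by Theorem 4.1. They do not form a center, so some component $\Omega$ of $\Gamma-X-M$ contains the variables of more than half of $Q$. Let $X'$ consist of $X$ and the neighbor of $\Omega$ in $M$, if there is one. Then $|X'|\le8t$, and $\Omega$ is a component of $\Gamma-X'$.

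Some tree of the expansion avoids $X'$. It meets $M$, and so it avoids $\Omega$. Hence there is an index $i$ such that no member of $B_i$ has its variable in $\Omega$.

Apply Lemma 2.3(ii) to $Q\setminus A$ and each variable of $X'$. Let $Y$ be the union of the resulting sets, so that $|Y|\le16t$. Suppose $W$ is a large component of $G[Q]-(A\cup N[Y])$. By counting, some member of $W$ has its variable in $\Omega$. By the choice of $Y$, every edge of $G[Q]-A$ with an end in $W$ has a route avoiding $X'$. So all members of $N[W]\setminus A$ have their variables in $\Omega$. It follows that $B_i$ misses $N[W]$, that is, $N[B_i]$ misses $W$. ∎

Suppose now that $|Q|\ge2$ and that $Q$ has a center $(X,M)$. Let $Z$ be the set of ends of edges of $G[Q]$ whose routes meet $X$. If all degrees in $G[Q]$ are less than $s$, Lemma 2.3(ii) gives $|Z|\le16ts$.

Divide $Q\setminus Z$ into *parts*, each with an *anchor* in $M$:

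- For each component of $\Gamma-X-M$, the vertices with variables in that component form a part. Its anchor is the neighbor of the component in $M$.
- Each vertex with its variable in $M\cup X$ is a part by itself. If that variable is in $M$, it is the anchor.
- A part that has no anchor under these rules receives an arbitrary one.

Every part has at most $|Q|/2$ vertices.

An assignment $a$ to the variables of $M$ is *admissible* if it satisfies all inequalities with both variables in $M$, and each value $a_y$ is taken by $y$ in some feasible solution. The possible values of each variable are found by 2-SAT tests. A vertex $v$ *agrees* with $a$ if $a_y\in J_v(y)$, where $y$ is the anchor of its part.

**Lemma 4.3.**

(i) *Two vertices in different parts that agree with the same admissible assignment are nonadjacent.*

(ii) *Given arbitrary integer tables $f_y$, the sum $\sum_{y\in M}f_y(a_y)$ can be maximized over admissible assignments in time polynomial in $\sigma$ and the size of the tables.*

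*Proof:* (i) Suppose such vertices $u,v$ are adjacent, and consider the fixed path from $u$ to $\bar v$. It avoids $X$. Since the parts differ, it contains literals of variables in $M$; list them in order as $\ell_1,\dots,\ell_p$. The first belongs to the anchor of $u$ and the last to the anchor of $v$. Since $u$ agrees with $a$, the literal $\ell_1$ is true under $a$.

We claim that if $\ell_j$ is true, so is $\ell_{j+1}$. If they belong to the same variable $y$, this holds because $a_y$ occurs in a feasible solution. Otherwise they are consecutive on the path, since an excursion into a component of $\Gamma-X-M$ returns to the variable from which it left. The arc between them then comes from an inequality inside $M$, which $a$ satisfies.

Thus $\ell_p$ is true. But $v\Rightarrow\bar\ell_p$, so $v$ does not agree with $a$, a contradiction.

(ii) Replace $x_j$ by $U_j-x_j$ on one side of the bipartition of $M$. All inequalities inside $M$ become monotone. Give the forbidden values a sufficiently large negative profit. In the maximum closure formulation of [15] (see also [14, Section 3]), give the node for "$y\ge p$" the difference between the profits of $p$ and $p-1$. A maximum closure gives an optimal assignment. ∎

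## 5. The approximation scheme

Fix a conflict graph $G$ with $|V|\ge2$, and a rational $0<\varepsilon\le1/2$. Let $e(Q)$ be the number of edges of $G[Q]$. Let $C=t^{O(1)}$ be the constant of Lemma 3.1 for $T=h^2$ and $k=16t$. Put
$$\beta=1-\frac1C,\qquad L=1+\lceil C\ln|V|\rceil,\qquad \theta=\frac{\varepsilon^2}{8C^3L},\qquad \rho=\left\lceil\frac1\varepsilon\right\rceil,\qquad d_0=\left\lceil\frac{\ln(1/\varepsilon)}\theta\right\rceil .$$

The procedure $\mathrm{Solve}(Q,d)$ returns an independent subset of $Q$. The integer $d$ limits the amount of branching, and the initial call is $\mathrm{Solve}(V,d_0)$. If $Q=\emptyset$ or $d\le0$, the call is *trivial* and returns $\emptyset$. Otherwise let $H$ be the set of vertices of degree greater than $\theta|Q|$ in $G[Q]$, put $Q'=Q\setminus H$, and apply the first appropriate case.

*Case 1: $|H|>\theta|Q|$.* Choose $A\subseteq H$ with $|A|=\lfloor\theta|Q|\rfloor+1$. Draw $v_1,\dots,v_\rho$ independently and uniformly from $A$. Return the largest of the sets
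$$\mathrm{Solve}(Q\setminus A,d-1),\qquad \{v_i\}\cup\mathrm{Solve}(Q\setminus N[v_i],d-1)\quad(i=1,\dots,\rho).$$

*Case 2: $e(Q')=0$.* Return $Q'$.

*Case 3: $Q'$ has no center.* By Lemmas 3.1 and 4.2, with $s=\lfloor\theta|Q|\rfloor+\lceil\sqrt{e(Q')}\rceil$, find a separator $Z$ of $G[Q']$. Return the union of $\mathrm{Solve}(Q_i,d)$ over the components $Q_i$ of $G[Q']-Z$.

*Case 4: $Q'$ has a center.* Form the set $Z$ and the parts $Q_i$ of $Q'\setminus Z$ as in Section 4. For a part $Q_i$ with anchor $y$, make two lists of its vertices, one by decreasing $\min J_v(y)$ and one by increasing $\max J_v(y)$. Put $z_i=\lceil\theta|Q_i|\rceil$. For $0\le j,j'\le|Q_i|$, obtain $Q_i(j,j')$ from $Q_i$ by deleting the first $jz_i$ vertices of the first list and the first $j'z_i$ of the second (or the whole list, if it is shorter). Compute
$$\mathrm{Solve}\bigl(Q_i(j,j'),\ d-\max\{j,j'\}\bigr).$$

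Each value $a_y$ *selects* one of these calls. It has the least $j$ for which the first prefix includes all $v$ with $\min J_v(y)>a_y$, and the least $j'$ for which the second includes all $v$ with $\max J_v(y)<a_y$. By Lemma 4.3(ii), find an admissible assignment that maximizes the total size of the selected answers, and return their union. All its vertices agree with the assignment, so it is independent by Lemma 4.3(i).

A call in Case 2, 3 or 4 is a *splitting* call. Its children have at most $\beta|Q|$ vertices each.

**Lemma 5.1.** *The running time is at most $(\sigma|V|)^{(t/\varepsilon)^{O(1)}}$.*

*Proof:* Let $\gamma=2C+1$. We claim that the tree of nontrivial calls rooted at $\mathrm{Solve}(Q,d)$ has at most $|Q|^\gamma(\rho+1)^d$ leaves. In Case 1 the induction is immediate. In Case 4 there are at most $2l+1$ pairs with $\max\{j,j'\}=l$, and $\sum_{l\ge0}(2l+1)2^{-l}=6$. So in Cases 3 and 4 the children contribute at most
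$$6(\rho+1)^d\sum_i|Q_i|^\gamma\le6\beta^{\gamma-1}|Q|^\gamma(\rho+1)^d\le|Q|^\gamma(\rho+1)^d$$
leaves. The depth is at most $|V|$, and $d_0=(t/\varepsilon)^{O(1)}\log|V|$. The work within one call is bounded in Sections 3 and 4. ∎

For the analysis, fix a maximum independent set $I$ and a feasible solution $x^*$ in which all of $I$ is true. We define the *distinguished* calls. The initial call is distinguished, and the distinguished children of a distinguished call are as follows.

- In Case 1, take the child of the first $v_i\in I$. If there is none, take the child on $Q\setminus A$.
- In Case 3, take all children.
- In Case 4, take the children selected by the restriction of $x^*$ to $M$, which is admissible.

The distinguished children of a splitting call are on disjoint sets with no edges between them. In Case 4 this is Lemma 4.3(i). It allows the next lemma to treat separators and centers alike.

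**Lemma 5.2.** *Summing over the distinguished splitting calls,*
$$\sum|Q|\le L|V|\qquad\text{and}\qquad\sum\frac{e(Q')}{|Q|}\le2C\theta|V| .$$

*Proof:* Sizes shrink by the factor $\beta$ at each split, so each vertex belongs to at most $L$ of these calls. This gives the first inequality.

For the second, put $\psi(\emptyset)=0$ and
$$\psi(Q)=\max_{S\subseteq Q}\left(|S|-\frac{e(S)}{2\theta|Q|}\right).$$
Then $0\le\psi(Q)\le|Q|$. Also, $\psi$ does not increase when $Q$ is replaced by a subset, which covers Case 1.

Consider a splitting call. Let $S$ be the union of maximizing sets for its distinguished children. The sum of their $\psi$-values is at most
$$|S|-\frac{e(S)}{2\theta\beta|Q|}\ \le\ |Q'|-\frac{e(Q')}{2\theta\beta|Q|}.$$
The inequality holds because adding a vertex of $Q'$ adds at most $\theta|Q|\le2\theta\beta|Q|$ edges. On the other hand, $\psi(Q)\ge|Q'|-e(Q')/(2\theta|Q|)$. Since $1/\beta-1\ge1/C$, the total of $\psi$ falls by at least $e(Q')/(2C\theta|Q|)$ at this call. These decreases sum to at most $|V|$. ∎

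**Theorem 5.3.** *Let $t\ge3$ and $0<\varepsilon\le1/2$, and suppose that the constraint graph of* (IP) *has no odd $K_t$ minor. A randomized algorithm with worst-case running time $\sigma^{(t/\varepsilon)^{O(1)}}$ either correctly reports infeasibility, or returns a feasible solution whose expected cost is at most $1+\varepsilon$ times the optimum.*

*Proof:* The *loss* of a distinguished call is the number of vertices of $I\cap Q$ that are neither passed to a distinguished child nor taken directly. The vertices taken directly are the first $v_i\in I$ in Case 1, and $Q'$ in Case 2. In Cases 1 and 4 the procedure does at least as well as the distinguished choice. By induction, its output has size at least $|I|$ minus the total loss. We bound the loss in three groups.

*Trivial calls.* The quantity $|Q|(1-\theta)^d$ is at least the sum of the same quantities for the distinguished children. Indeed, a child whose budget is reduced by $l$ retains at most a fraction $\max\{0,1-l\theta\}\le(1-\theta)^l$ of the set from which it was formed. Hence the distinguished calls with $d\le0$ contain at most $(1-\theta)^{d_0}|V|\le\varepsilon|V|$ vertices in all.

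*Case 1.* Let $p=|A\cap I|/|A|$. Nothing is lost if some $v_i$ is in $I$. Given the preceding choices, the expected loss is therefore $p(1-p)^\rho|A|\le|A|/\rho$. Every outcome removes at least $|A|$ vertices, so the sizes $|A|$ sum to at most $|V|$. The expected total is at most $\varepsilon|V|$.

*Splitting calls.* Here $|H|\le\theta|Q|$ and $|Z|\le Cs\le C\bigl(\theta|Q|+2\sqrt{e(Q')}\bigr)$. In Case 4 all members of $I$ in the parts agree with $x^*$. They can be deleted only through the rounding of the two prefixes, which costs at most $2(z_i-1)\le2\theta|Q_i|$ in part $Q_i$. The loss of the call is thus at most $2C\bigl(\theta|Q|+\sqrt{e(Q')}\bigr)$. By Lemma 5.2 and the Cauchy–Schwarz inequality, the total is at most
$$2C\left(\theta L+\sqrt{2C\theta L}\right)|V|\le2\varepsilon|V| .$$

The expected size of the output is therefore at least $\alpha(G)-4\varepsilon|V|$. Run the procedure with $\varepsilon/16$ in place of $\varepsilon$, and apply Lemmas 2.2 and 5.1. ∎

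The excess over the optimum is nonnegative. By Markov's inequality, the best of $l$ independent runs is within a factor $1+2\varepsilon$ with probability at least $1-2^{-l}$.

## 6. Constraint graphs with large odd clique minors

**Theorem 6.1.** *Let $\mathcal G$ be a class of graphs. Suppose that, given $t$, one can construct a member of $\mathcal G$ together with an odd $K_t$-expansion in time polynomial in $t$. Then vertex cover reduces in polynomial time, preserving the costs of solutions, to* (IP) *with binary variables, coefficients in $\{0,\pm1\}$, and constraint graph in $\mathcal G$.*

*Proof:* Let the vertex cover instance have vertices $1,\dots,p$. Construct $\Gamma\in\mathcal G$ with an odd $K_{2p}$-expansion, colored red and blue. One color, say red, occurs in at least $p$ trees. Keep $p$ such trees.

Give each vertex of $\Gamma$ a binary variable, and impose $x_u+x_v=1$ on the edges of the kept trees. The red variables of tree $i$ then have a common value $z_i$, and its blue variables equal $1-z_i$. Give weight 1 to one red variable in each kept tree, and weight 0 to all other variables.

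For each edge $ij$ of the instance, let $uv$ be the edge connecting trees $i$ and $j$. Impose $x_u+x_v\ge1$ if its ends are red, and $x_u+x_v\le1$ if they are blue. Either inequality says $z_i+z_j\ge1$. On every remaining edge of $\Gamma$, impose the vacuous inequality $x_u+x_v\ge0$. The constraint graph is $\Gamma$, and the feasible vectors $z$ are exactly the vertex covers. ∎

The hypothesis holds, for example, for 3-colorable graphs of maximum degree three: take the trees to be paths, and attach the connecting edges at distinct red vertices.

## 7. Unbounded variables

In two cases a proximity theorem removes the dependence on $U$.

**Corollary 7.1.** *Consider a feasible instance of* (IP) *of input length $\sigma_0$, in which upper bounds may be arbitrarily large or absent. A feasible solution of expected cost at most $1+\varepsilon$ times the optimum can be found*

(i) *in time $\sigma_0^{(t/\varepsilon)^{O(1)}}$, if all $a_i,b_i\in\{0,\pm1\}$ and $\Gamma$ has no odd $K_t$ minor;*

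(ii) *in time $\sigma_0^{((\log\Delta)/\varepsilon)^{O(1)}}$, if all subdeterminants of the constraint matrix are at most a given $\Delta\ge2$ in absolute value.*

*Proof:* Let $\hat x$ be an optimal solution of the linear programming relaxation. In case (i), some optimal integer solution satisfies $\|x-\hat x\|_\infty<1$ [17]. In case (ii), some optimal integer solution satisfies $\|x-\hat x\|_\infty\le n\Delta$ [7]. Add these bounds and translate the lower bounds to zero. The objective acquires a nonnegative constant, $\Gamma$ is unchanged, and $U\le1$ or $U\le2n\Delta$, respectively. Theorem 5.3 now gives (i).

An odd cycle of $\Gamma$ corresponds to a cycle of inequalities of which an odd number are nonmonotone. The two nonzero terms in the determinant of its submatrix have the same sign, so this determinant is at least 2 in absolute value. Disjoint cycles give a block diagonal submatrix. Hence in case (ii) there are at most $\log_2\Delta$ disjoint odd cycles. Any three trees of an odd expansion span an odd cycle, so Theorem 5.3 applies with $t=3\lfloor\log_2\Delta\rfloor+3$. ∎

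For constant $\Delta$ the problem is solved exactly in [10]. Part (ii) gives a randomized quasi-polynomial approximation scheme even when $\Delta$ is quasi-polynomial in the input length.

**Notes.** The exponent in Theorem 5.3 is large and has not been optimized. Randomness is used only in Case 1 of the algorithm. We do not prove a deterministic version, or one whose exponent is independent of $\varepsilon$.
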